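# Three Speeds of String-Averaging EM: Optimal Convergence Orders for Non-Adaptive Schedules and Nondegenerate System Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast String-Averaging Expectation-Maximization (SAEM) can converge to the maximum likelihood image, as a function of the number of strings. The strings, weights and relaxations may change at every cycle and may depend on the system matrix, but not on the data or the starting image. Cycles have bounded length, weights are bounded below, and relaxations stay uniformly below the positivity limit. The system matrix has full column rank, and its restriction to the support of the solution satisfies an explicit nondegeneracy condition. Let $\chi$ be the chromatic number of the graph joining those rows of this restriction that share a pixel.

For almost all positive data and starting images, no schedule with fewer than $\chi$ strings has error $o(k^{-2})$ after $k$ cycles. If such a schedule has a single string, or its strings do not repeat rows, the error is not even $o(k^{-1})$. Both orders are attained, the first already with two strings, while $\chi$ strings give geometric convergence. Almost every positive $m\times n$ matrix with $m\ge n+2\ge5$ is nondegenerate and has $\chi=m$.

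## I. Introduction

Maximum likelihood reconstruction in Emission Tomography (ET) has two classical algorithms of opposite structure. The EM algorithm [2] uses all the equations at once. The Row-Action Maximum Likelihood Algorithm (RAMLA) [3] uses them one at a time and controls the effect of noise by a vanishing relaxation. The SAEM algorithm of Helou et al. [1] lies between them: it runs RAMLA along $T$ strings of rows and averages the end-points. The analysis in [1] treats a cycle as a scaled gradient step with an error $O(\lambda_k^2)$. It gives no rate, and it leaves the design of strings and weights open.

In this article we find the best order of convergence that such a design can achieve. We allow every data-independent schedule that obeys the uniform bounds of Section III-A. For a nondegenerate system matrix whose row graph has chromatic number $\chi$, and for almost all positive data and starting images, the optimal order of $\|x^k-x^*\|$ is as follows.

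| | $T=1$ | $2\le T<\chi$ | $T\ge\chi$ |
|---|---|---|---|
| strings do not repeat rows, as in [1] | $k^{-1}$ | $k^{-1}$ | geometric is attained |
| strings may repeat rows | $k^{-1}$ | $k^{-2}$ | geometric is attained |

If the solution has zero pixels, nondegeneracy and $\chi$ refer to the columns in its support. The lower bounds say that the error is not of smaller order than the table entry.

Thus, below $\chi$ strings, no choice of strings, weights and relaxations gives the algorithm of [1] a better order than RAMLA. Two strings that are traversed forth and back double the order, at twice the cost per cycle and with no stored gradients. Further strings do not improve the order until there are $\chi$ of them.

Section II states the problem and reviews earlier work, and Section III defines the schedules. The rates and the lower bounds are proved in Section IV. Section V exhibits nondegenerate matrices, and Section VI concludes.

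## II. ET image reconstruction: the problem and related works

Let $A\in\mathbf R_+^{m\times n}$, $m\ge2$, have rank $n$ and nonzero rows $a^1,\dots,a^m$. For data $b>0$, the maximum likelihood image $x^*$ minimizes

$$L(x)=\sum_{i=1}^m\bigl(\langle a^i,x\rangle-b_i\log\langle a^i,x\rangle\bigr)$$

over $x\ge0$. It is unique and depends continuously on $b$. We use the scaling $p_j=\sum_i a^i_j$ of the experiments in [1], put $c^i_j=a^i_j/p_j$, and write $\circ$ for the componentwise product. The RAMLA step with row $i$ and relaxation $\lambda$ is

$$x\mapsto x+\lambda f_i(x),\qquad f_i(x)=\Bigl(\frac{b_i}{\langle a^i,x\rangle}-1\Bigr)c^i\circ x. \tag{1}$$

The sum $f=\sum_i f_i$ has components $-x_j\,\partial_jL(x)/p_j$, so $f(x^*)=0$.

For a set $F$ of pixels, let $A_F$ consist of the corresponding columns of $A$. Let $\mathcal B_F$ be the open set of data $b>0$ for which $x^*$ has support $F$ and $\partial_jL(x^*)>0$ for all $j\notin F$. We consider only sets $F$ with $\mathcal B_F\ne\emptyset$.

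The residual $r_i=b_i/\langle a^i,x^*\rangle-1$ satisfies $\nabla L(x^*)=-A^{\top}r$. By the optimality conditions, the map

$$(x,r)\mapsto b=(\mathbf 1+r)\circ A_Fx \tag{2}$$

therefore parametrizes $\mathcal B_F$ by an open subset of the $m$-dimensional set

$$\Theta=\{(x,r):\ x\in\mathbf R^F_{++},\ r\in\ker A_F^{\top},\ r>-\mathbf 1\}.$$

This subset is given by $(A^{\top}r)_j<0$ for $j\notin F$. Data that belong to no $\mathcal B_F$ arise from parameters with $(A^{\top}r)_j=0$ for some $j\notin F$. This is a nontrivial linear condition, since $A$ has rank $n$. Hence the sets $\mathcal B_F$ cover almost all positive data.

Convergence of SAEM and of a stabilized variant was studied further in [4]. The closest rate results concern sequential gradient methods. Gürbüzbalaban, Ozdaglar and Parrilo [5] proved the rate $O(1/k)$ for a fixed cyclic order, and showed by example that no stepsize rule improves it. Rajput, Lee and Papailiopoulos [6] and Cha, Lee and Yun [7] proved worst-case lower bounds of the same order in $k$ for arbitrary permutations and a constant stepsize. Their bounds, unlike ours, allow adaptive orders and have explicit constants.

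For averaged methods, the bias caused by local steps is analyzed in [8], [9], and [10] gives lower bounds for a fixed local update rule. Our lower bounds differ from all of these in two respects. They hold for almost every data vector of a given scanner, and they let the strings, the weights and every individual relaxation vary together.

Several ingredients are classical. Our two-string algorithm combines Strang's symmetric sweeps [11] with the cancellation of Euler errors by convex averaging, as in the Runge–Kutta methods of Shu and Osher [12]. Shaw and Whalley [13] obtain a second-order bias from symmetric sweeps by adding momentum. Grouping structurally orthogonal vectors by graph coloring is a standard device [14]. Our barrier resembles Sheng's order barrier for splittings with positive coefficients [15]. That theorem concerns the approximation of a whole flow, whereas here only an equilibrium has to be found.

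## III. The string-averaging scheme

### A. Admissible schedules

A *string* is a finite, possibly empty, sequence of steps (1), each with its own row and relaxation. A *round* applies several strings to the same point and averages their end-points with positive weights $w_t$ of sum one. A *cycle* is a composition of rounds, where rounds without steps are omitted. A *schedule* is a sequence of cycles $\Phi_k$, and it generates $x^{k+1}=\Phi_k(x^k)$ from $x^0>0$.

Allowing several rounds per cycle strengthens the lower bounds, because accuracy is required only at the ends of cycles.

**Definition III.1.** A schedule is *admissible* if its rows, weights and relaxations do not depend on $(b,x^0)$, and there is an integer $M\ge2$ such that:

- every cycle has at most $M$ steps in total;
- every weight is at least $1/M$;
- every step $(i,\lambda)$ satisfies $0\le\lambda c^i_j\le1-1/M$ for all $j$.

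A round is *simple* if it has a single string, or if none of its strings repeats a row.

The first two bounds are the usual ones in dynamic string-averaging [16]. The third is the uniform positivity bound in Condition C of [1]. Relaxations need not be small or monotone. Under that positivity bound, RAMLA and the SAEM algorithm of [1] with prescribed relaxations are admissible and have only simple rounds.

For a given $M$ there are finitely many combinatorial types of cycles. The weights and relaxations of each type range over a compact set.

### B. The row graph

Let $P_i$ be the support of $a^i$. Write $i\sim l$ if $i\ne l$ and $P_i\cap P_l\neq\emptyset$. This defines the *row graph*, whose chromatic number we denote by $\chi(A)$. For $\nu\in\mathbf R^m$ and $r\in\ker A^{\top}$ put

$$g(\nu)=\sum_i\nu_ir_ic^i. \tag{3}$$

If $\nu_i=\nu_l$ for all $i\sim l$, then $g(\nu)$ vanishes on $P_l$. Our hypothesis includes a converse.

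**Definition III.2.** The matrix $A$ is *nondegenerate* if the following hold.

*Condition A.* No two rows are proportional, and the row graph is connected.

*Condition B.* For every $l$ and $\nu$: if $g(\nu)$ is constant on $P_l$ for each $r\in\ker A^{\top}$, then $\nu_i=\nu_l$ for all $i\sim l$.

Condition B is a rank condition, and Section V verifies it for dense and sparse families. Together the two conditions give

$$g(\nu)=0\ \text{ for all } r\in\ker A^{\top}\quad\Longrightarrow\quad\nu\text{ is constant}. \tag{4}$$

### C. Three schedules

**Algorithm III.3 (RAMLA).** Cycle $k$ is the single string $(1,\dots,m)$, with relaxation $\lambda_k=\alpha/(k+k_0)$.

**Algorithm III.4 (Two palindromic strings).**

*Initialization.* Color the row graph of $A$ properly with colors $\operatorname{col}(i)\in\{0,\dots,N-1\}$, where $N$ is a power of two. Let $H_{k,i}\in\{\pm1\}$ be the entry in row $k\bmod N$ and column $\operatorname{col}(i)$ of a Hadamard matrix of order $N$.

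*Iterative step.*

1. Split the rows into $S^{\pm}=\{i:H_{k,i}=\pm1\}$.
2. Starting from $x^k$, traverse each set in increasing and then in decreasing order, so that every row is used twice. Use the relaxation $\lambda_k=\alpha/(k+k_0)$.
3. Let $x^{k+1}$ be the midpoint of the two end-points.

**Algorithm III.5 (Color classes).** Take as strings the $\chi=\chi(A_F)$ color classes of the row graph of $A_F$, with equal weights and a constant relaxation $\lambda$.

## IV. Theoretical Justification

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on the index $k$.

### A. Attainable rates

This part does not need nondegeneracy. The first rate below is the ET analogue of the rate in [5].

**Proposition IV.1.** *Let $\mathcal K\subset\mathcal B_F\times\mathbf R^n_{++}$ be compact. There are $\alpha,k_0,\lambda$ for which Algorithms III.3, III.4 and III.5 are admissible and satisfy, respectively,*

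$$\|x^k-x^*\|=O(k^{-1}),\qquad O(k^{-2}),\qquad O(\tau^k)\ \text{ with }\tau<1,$$

*uniformly for $(b,x^0)\in\mathcal K$.*

*Proof.* Each cycle has the form $x+\eta f(x)+O(\eta^2)$, with $\eta=\lambda_k$ or $\eta=\lambda/\chi$. We use the classical Lyapunov function

$$V(x)=\sum_jp_j\bigl(x_j-x^*_j-x^*_j\log(x_j/x^*_j)\bigr),$$

in which the logarithmic term is omitted for $j\notin F$. Its sublevel sets in $\mathbf R^n_+$ are compact, and on them all $\langle a^i,x\rangle$ are bounded away from zero. By convexity,

$$\langle\nabla V,f\rangle=-\langle x-x^*,\nabla L(x)\rangle\le-(L(x)-L(x^*)).$$

On $\{V\le 1+\max_{\mathcal K}V(x^0)\}$ we therefore have

$$V(x^{k+1})\le V(x^k)-\eta\,(L(x^k)-L(x^*))+C\eta^2,$$

uniformly in the data. Fix $\varepsilon\in(0,1)$. If the relaxations are small enough, $V$ decreases by at least $\kappa\eta$ when $V\ge\varepsilon/2$, and it cannot jump from below $\varepsilon/2$ to above $\varepsilon$. The values of $\eta$ have infinite sum. So the iterates enter $\{V\le\varepsilon\}$ after a uniformly bounded number of cycles and remain there.

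The Jacobian $f'(x^*)$ is block triangular. Its block on $F$ is $-\operatorname{diag}(x^*_j/p_j)\nabla_F^2L(x^*)$, and its other diagonal block is $-\operatorname{diag}(\partial_jL(x^*)/p_j)$. All its eigenvalues are thus negative. The Lyapunov equation gives a norm $|\cdot|$, continuous in $b$, and a uniform $\gamma>0$ such that

$$|I+\eta f'(x^*)|\le1-3\gamma\eta$$

for small $\eta$. Fix $\alpha>2/\gamma$ and write $e^k=x^k-x^*$. For small $\varepsilon$ and small relaxations, the terms $O(\eta|e^k|^2+\eta^2|e^k|)$ that occur below are at most $2\gamma\eta|e^k|$.

For Algorithm III.3 this gives

$$|e^{k+1}|\le(1-\gamma\lambda_k)|e^k|+C\lambda_k^2.$$

For Algorithm III.4, the palindrome on a set $S$ ends at

$$x+2\lambda\sum_{i\in S}f_i+\lambda^2\Bigl(\sum_{i\in S}f_i'f_i+2\sum_{i,l\in S,\ i\ne l}f_l'f_i\Bigr)+O(\lambda^3).$$

The indicator that $i$ and $l$ lie in the same set is $(1+H_{k,i}H_{k,l})/2$. Hence

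$$\Phi_k(x)=x+\lambda_kf+\tfrac12\lambda_k^2f'f+\lambda_k^2Z_k+O(\lambda_k^3),\qquad Z_k=\tfrac12\sum_{i\ne l}H_{k,i}H_{k,l}\,f_l'f_i .$$

If distinct rows $i,l$ are not adjacent, then $f_l'f_i=0$. If they are adjacent, then $H_{k,i}H_{k,l}$ sums to zero over a period. So the partial sums $\zeta_k=\sum_{k'<k}Z_{k'}(x^*)$ are bounded. Also $f'f$ vanishes at $x^*$, and $\lambda_k^2-\lambda_{k+1}^2=O(\lambda_k^3)$. The corrected error $v^k=e^k-\lambda_k^2\zeta_k$ thus satisfies

$$|v^{k+1}|\le(1-\gamma\lambda_k)|v^k|+C\lambda_k^3 .$$

Both recursions have the form $y_{k+1}\le(1-a/K)y_k+CK^{-q-1}$, with $K=k+k_0$, $a=\alpha\gamma$ and $q\in\{1,2\}$. Take $k_0\ge a$. Since $K^{-q}(1-q/K)\le(K+1)^{-q}$, a bound $y_k\le BK^{-q}$ propagates whenever $B\ge C/(a-q)$. This proves the first two rates.

For Algorithm III.5, start a string $S$ at $x^*$. The pixels outside $F$ stay zero, and the rows of $S$ have disjoint supports in $F$. So the string ends exactly at $x^*+\lambda\sum_{i\in S}f_i(x^*)$, and the cycle fixes $x^*$. The remainder $\Phi(x)-x-\eta f(x)$ then vanishes at $x^*$ and has derivative $O(\eta^2)$. Hence $|e^{k+1}|\le(1-\gamma\eta)|e^k|$. ∎

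### B. The defect of a cycle

We now measure how far a cycle moves the solution itself. A cycle started at $x^*$ leaves the pixels outside $F$ equal to zero. **In this subsection we therefore write $A$ for $A_F$ and $n$ for $|F|$, and assume that this matrix is nondegenerate.**

Fix $M$. Let $\mathcal C_2$ be the set of cycles that obey the bounds of Definition III.1 and have fewer than $\chi$ strings in each round. Let $\mathcal C_1\subset\mathcal C_2$ consist of those whose rounds are all simple.

Take $(x,r)\in\Theta$ and run a cycle from $x$ with the data (2). Write the subiterates as $x\circ(\mathbf 1+u)$. A step with row $l$ becomes $u\mapsto u+\lambda G_l(u)$, where

$$G_l(u)=\Bigl(\frac{1+r_l}{1+\pi_l(u)}-1\Bigr)c^l\circ(\mathbf 1+u),\qquad \pi_l(u)=\frac{\langle a^l\circ x,u\rangle}{\langle a^l,x\rangle}. \tag{5}$$

The final value of $u$ is the *defect* $\delta(x,r)$ of the cycle. It is a rational function on $\mathbf R^n\times\ker A^{\top}$.

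Let step $s$ have row $i_s$ and relaxation $\lambda_s$, and let $\mu_s$ be $\lambda_s$ times the weight of its string. Define $\alpha_{ss'}=\mu_{s'}$ if $s'$ belongs to an earlier round, $\alpha_{ss'}=\lambda_{s'}$ if $s'$ precedes $s$ in the same string, and $\alpha_{ss'}=0$ otherwise. If $u^s$ is the value of $u$ just before step $s$, then

$$u^s=\sum_{s'}\alpha_{ss'}G_{i_{s'}}(u^{s'}),\qquad\delta=\sum_s\mu_sG_{i_s}(u^s). \tag{6}$$

With $\mathbf e_i$ the unit vectors of $\mathbf R^m$, we record how much of each row has been used:

$$\nu^s=\sum_{s'}\alpha_{ss'}\mathbf e_{i_{s'}},\qquad\nu^{\rm end}=\sum_s\mu_s\mathbf e_{i_s}.$$

Finally, put

$$h=\sum_s\mu_s,\qquad\omega=\max_i\nu^{\rm end}_i-\min_i\nu^{\rm end}_i,\qquad J_q=\sum_s\mu_s\sum_{i\sim i_s}(\nu^s_i-\nu^s_{i_s})^q .$$

Note that $\lambda_s\le Mh$ for every $s$. The chromatic number enters through the following lemma.

**Lemma IV.2.** *For $q=1,2$, every cycle in $\mathcal C_q$ satisfies $J_q\ge\kappa h^{q+1}-Ch^q\omega$.*

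*Proof.* Both sides are homogeneous of degree $q+1$ in the relaxations. We may therefore drop the upper bound on the relaxations and normalize $h=1$. The parameters of each type still range over a compact set. So it suffices to show that $\omega=0$ implies $J_q>0$. Delete all steps with zero relaxation.

Let $q=2$. It is enough to find a step $s$, with row $l$, and a row $i\sim l$ such that $\nu^s_l=0<\nu^s_i$. Consider the first nonempty round.

Suppose that one of its strings contains adjacent rows $i$ and $l$, with $i$ appearing first. Then the first occurrence of $l$ in that string is such a step.

Otherwise the strings of this round are independent sets of the graph. There are fewer than $\chi$ of them, so they do not cover all rows. By connectivity, some uncovered row $l$ is adjacent to a covered row $i$. Since $\omega=0$, row $l$ occurs in a later round. Its first occurrence in a string of the earliest such round is the required step.

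Let $q=1$. Fix an edge $\{i,l\}$ and put $\xi^s=\nu^s_i-\nu^s_l$. Set $\sigma_s=1,-1,0$ according as $i_s$ is $i$, $l$ or neither. The contribution of this edge to $J_1$ is $-\sum_s\mu_s\sigma_s\xi^s$.

Consider a round that starts at the value $\xi_0$ and has strings $S_t$. Put $d_t=\sum_{s\in S_t}\lambda_s\sigma_s$ and $\bar d=\sum_tw_td_t$. Expanding $d_t^2$ gives

$$2\sum_{s\text{ in the round}}\mu_s\sigma_s\xi^s=(\xi_0+\bar d)^2-\xi_0^2-\Delta,$$

where

$$\Delta=\bar d^{\,2}+\sum_tw_t\Bigl(\sum_{s\in S_t}\lambda_s^2\sigma_s^2-d_t^2\Bigr).$$

The squares telescope, and $\xi$ vanishes at both ends of the cycle. Thus $2J_1$ is the sum of $\Delta$ over all edges and rounds. We show that every nonempty simple round contributes a positive amount.

For a single string, $\Delta=\sum_s\lambda_s^2\sigma_s^2\ge0$. This is positive for some edge, because every row has a neighbor.

If no string repeats a row, let $\lambda_{t,i}$ be the relaxation of row $i$ in $S_t$, or zero if it is absent. Then

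$$\Delta=\Bigl(\sum_tw_t(\lambda_{t,i}-\lambda_{t,l})\Bigr)^2+2\sum_tw_t\lambda_{t,i}\lambda_{t,l}\ \ge0 .$$

Suppose that this vanished for every edge. By the first term and connectivity, all rows would occur in the round. By the second term, every string would be an independent set. This is impossible with fewer than $\chi$ strings. ∎

In Algorithm III.4, $\Delta$ equals $2\lambda^2$ when $i$ and $l$ are in the same string and $-2\lambda^2$ otherwise. This is how repeated rows escape the case $q=1$.

We next show that no cycle in $\mathcal C_2$ can fix the solution for all data. The relaxations may be large here, so Taylor expansion is not available. Instead, we continue the algorithm to images with entries of both signs.

**Proposition IV.3.** *If a cycle in $\mathcal C_2$ has $h>0$, then its defect is not identically zero.*

*Proof.* Delete the steps with zero relaxation and suppose that $\delta\equiv0$. Fix $x\in\mathbf R^n$, of arbitrary signs, with all $\langle a^i,x\rangle\ne0$. Let $\mathcal R=\{r\in\ker A^{\top}:r>-\mathbf 1\}$. By (5), a step $s$ with row $l$ multiplies $1+u_j$ by

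$$1-\lambda_sc^l_j+\lambda_sc^l_j\,\frac{1+r_l}{D_s},\qquad D_s=1+\pi_l(u^s). \tag{7}$$

Let $U$ be the set of $r\in\mathcal R$ for which all steps are defined and all $D_s>0$. It is open and contains $0$.

On $U$ all multipliers (7) are at least $1/M$. The final value of $1+u_j$ is the product, over the rounds, of the weighted sums of the products of multipliers along the strings. It equals $1$, because $\delta\equiv0$. Keep only one string from each round, including the string that contains $s$. For $j\in P_l$ we obtain

$$1\ge M^{-2M}\lambda_sc^l_j(1+r_l)/D_s .$$

So no $D_s$ can tend to zero as $r\in U$ approaches a point of $\mathcal R$. By induction along the steps, all steps are defined at that point and have $D_s>0$. Thus $U$ is also closed in the convex set $\mathcal R$, and $U=\mathcal R$. This holds for a dense set of $x\in\mathbf R^n$.

We now prove by induction that $G_{i_s}(u^s)=r_{i_s}c^{i_s}$ for all these $x$ and $r$. If this holds for the earlier steps, then $u^s=g(\nu^s)$ by (6). In particular $u^s$ does not depend on $x$. With $l=i_s$,

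$$D_s=\frac{\langle a^l\circ(\mathbf 1+g(\nu^s)),x\rangle}{\langle a^l,x\rangle}.$$

A quotient of two linearly independent linear forms is negative on an open set. Since $D_s>0$ on a dense set, the two forms are proportional. That is, $g(\nu^s)$ is constant on $P_l$ for every $r\in\mathcal R$, and by linearity for every $r\in\ker A^{\top}$.

Condition B now gives $\nu^s_i=\nu^s_l$ for all $i\sim l$. Hence $u^s$ vanishes on $P_l$ and $G_l(u^s)=r_lc^l$, which completes the induction.

We have shown that $J_2=0$ and that $0=\delta=g(\nu^{\rm end})$. By (4), $\omega=0$. This contradicts Lemma IV.2. ∎

Defects of different cycles can still cancel one another, as they do in Algorithm III.4. The next statement limits this cancellation. We write $\|\cdot\|_E$ for the supremum norm on a set $E$.

**Proposition IV.4.** *Let $E\subset\Theta$ be compact and of positive measure, and let $q\in\{1,2\}$. There are $\bar h>0$ and $C$ such that every finite family of cycles in $\mathcal C_q$, with sizes $h_k\le\bar h$ and defects $\delta_k$, satisfies*

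$$\sum_kh_k^{q+1}\le C\Bigl(\Bigl\|\sum_k\delta_k\Bigr\|_E+\sum_kh_k^q\|\delta_k\|_E\Bigr). \tag{8}$$

*Proof. Expansion.* Uniformly on $E$ we have $G_l(u)=r_lc^l+B_lu+Q_l(u)+O(\|u\|^3)$, where

$$B_lu=r_l\,c^l\circ u-(1+r_l)\pi_l(u)\,c^l,$$

$$Q_l(u)=(1+r_l)\bigl(\pi_l(u)^2c^l-\pi_l(u)\,c^l\circ u\bigr).$$

Substitution in (6) gives $\delta=\Pi_q+O(h^{q+2})$ for $q=1,2$, with

$$\Pi_1=g(\nu^{\rm end})+\sum_s\mu_sB_{i_s}g(\nu^s),$$

$$\Pi_2=\Pi_1+\sum_{s,s'}\mu_s\alpha_{ss'}B_{i_s}B_{i_{s'}}g(\nu^{s'})+\sum_s\mu_sQ_{i_s}(g(\nu^s)).$$

Let $\mathcal V_1$ be the span of all functions $g(\nu)$ and $B_lg(\nu)$ of $(x,r)$. Let $\mathcal V_2$ be spanned by these together with all $B_lB_ig(\nu)$ and $Q_l(g(\nu))$. Both are finite-dimensional spaces of rational functions. Since $E$ has positive measure, $\|\cdot\|_E$ is a norm on each of them.

*Two functionals.* We construct linear functionals $\varphi_q$ on $\mathcal V_q$, independent of the cycle, such that

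$$\varphi_q(\Pi_q)\ge J_q. \tag{9}$$

Fix a row $l$ and a pixel $j\in P_l$. Call $(x,r)\in\mathbf R^n\times\ker A^{\top}$ a *test point* if

$$\langle a^l,x\rangle=0,\qquad\langle a^i,x\rangle\ne0\ \ (i\ne l),\qquad\|r\|_\infty<1 .$$

Each test point defines a linear form $\psi(\nu)=\langle a^l\circ x,g(\nu)\rangle$. By Condition A, the vectors $a^l\circ x$ are dense among the vectors of sum zero supported on $P_l$. So if all the forms $\psi$ vanish at $\nu$, then $g(\nu)$ is constant on $P_l$ for every $r$. By Condition B, each form $\nu_i-\nu_l$ with $i\sim l$ is therefore a linear combination of finitely many forms $\psi$.

For a test point and $X\in\mathcal V_q$, take the coefficient of the pole of order $q$:

$$\rho_q(X)=\lim_{x'\to x}\frac{\langle a^l,x'\rangle^q\,X_j(x',r)}{c^l_j(1+r_l)^q}.$$

The functional $\rho_1$ sends $B_lg(\nu)$ to $-\psi(\nu)$. It annihilates $g(\nu)$, and also $B_ig(\nu)$ for $i\neq l$. Taking linear combinations over test points and summing over $l$, we obtain $\varphi_1$ with

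$$\varphi_1(g(\nu))=0,\qquad\varphi_1(B_lg(\nu))=\sum_{i\sim l}(\nu_i-\nu_l).$$

This gives (9) for $q=1$.

Only two kinds of generators of $\mathcal V_2$ can have a double pole at the test point, and for them

$$\rho_2(B_lB_lg(\nu))=\langle a^l\circ x,c^l\rangle\,\psi(\nu),\qquad\rho_2(Q_l(g(\nu)))=\frac{\psi(\nu)^2}{1+r_l}.$$

The first expression is odd in $r$. Add the functionals belonging to $(x,r)$ and $(x,-r)$. Their sum sends $Q_l(g(\nu))$ to $2\psi(\nu)^2/(1-r_l^2)$ and annihilates all other kinds of generators. By the Cauchy–Schwarz inequality, a finite positive combination of these sums, over test points and rows, gives $\varphi_2$ with

$$\varphi_2(Q_l(g(\nu)))\ge\sum_{i\sim l}(\nu_i-\nu_l)^2\quad\text{for all }l,\nu .$$

It vanishes on every $g(\nu)$, $B_lg(\nu)$ and $B_lB_ig(\nu)$. This gives (9) for $q=2$.

*Summation.* By (4) and finite dimensionality,

$$\omega\le C\|g(\nu^{\rm end})\|_E\le C(\|\delta\|_E+h^2).$$

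Lemma IV.2 and (9) now give, for each cycle,

$$\kappa h^{q+1}\le\varphi_q(\Pi_q)+Ch^q\|\delta\|_E+Ch^{q+2}.$$

Sum this over the family. Since $\varphi_q$ is linear and bounded,

$$\sum_k\varphi_q(\Pi_{q,k})\le C\Bigl\|\sum_k\Pi_{q,k}\Bigr\|_E\le C\Bigl\|\sum_k\delta_k\Bigr\|_E+C\sum_kh_k^{q+2}.$$

For small $\bar h$ the terms $h_k^{q+2}$ are absorbed on the left, and (8) follows. ∎

### C. The lower bounds

We return to the full matrix $A$ and state the main result.

**Theorem IV.5.** *Let $A_F$ be nondegenerate. Consider any admissible schedule with fewer than $\chi(A_F)$ strings in each round. Then, for almost every $(b,x^0)\in\mathcal B_F\times\mathbf R^n_{++}$,*

$$\limsup_{k\to\infty}k^2\|x^k-x^*\|>0 .$$

*If, in addition, all rounds are simple, then for almost every such $(b,x^0)$,*

$$\limsup_{k\to\infty}k\,\|x^k-x^*\|>0 .$$

*Proof.* Let $q=2$ in the first case and $q=1$ in the second, and put $e^k=x^k-x^*$. Suppose that $k^q\|e^k\|\to0$ on a set of positive measure. The smooth map (2) sends null sets to null sets, so the corresponding subset of $\Theta\times\mathbf R^n_{++}$ also has positive measure. By Egorov's theorem it contains a compact set $\tilde E$ of positive measure on which

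$$\|e^k\|\le\epsilon_kk^{-q}\quad(k\ge1),\qquad\epsilon_k\downarrow0. \tag{10}$$

The projection $E$ of $\tilde E$ to $\Theta$ is compact and has positive measure.

Every subiterate of a cycle started at $y\ge0$ is at least $M^{-M}y$, componentwise. For $y$ near $x^*$, all denominators are therefore bounded away from zero, and the subiterates $y^s$ and their derivatives in $y$ are bounded. Since $\Phi_k(y)-y=\sum_s\mu_sf_{i_s}(y^s)$, we get

$$\|\Phi_k(y)-\Phi_k(z)-(y-z)\|\le Ch_k\|y-z\| \tag{11}$$

for $y,z\ge0$ near $x^*$, uniformly in $k$ and on $E$. Taking $y=x^k$ and $z=x^*$ gives, on the coordinates in $F$ and for large $k$,

$$x^*\circ\delta_k=e^{k+1}-e^k+O(h_k\|e^k\|). \tag{12}$$

*The relaxations tend to zero.* The $h_k$ are bounded, so (10) and (12) give

$$\|\delta_k\|_E\le C\epsilon_kk^{-q}.$$

If $h_k\not\to0$, a subsequence of cycles of one type converges to a cycle in $\mathcal C_2$ with $h>0$. Its defect vanishes on $E$ and, being rational, vanishes identically. This contradicts Proposition IV.3.

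*Their partial sums are $o(\log K)$.* Let $W_K=\sum_{K\le k<2K}h_k$. Summing (12) gives

$$\Bigl\|\sum_{K\le k<2K}\delta_k\Bigr\|_E\le C\epsilon_KK^{-q}(1+W_K).$$

For large $K$, Hölder's inequality and Proposition IV.4 yield

$$K^{-q}W_K^{q+1}\le\sum_{K\le k<2K}h_k^{q+1}\le C\epsilon_KK^{-q}(1+W_K).$$

Hence $W_K\to0$. Summing over dyadic intervals gives $\sum_{k<K}h_k=o(\log K)$.

*Such steps cannot forget the starting image fast enough.* This last step follows an argument familiar from [5]. By Fubini's theorem, some point of $E$ has a section $\mathcal X\subset\mathbf R^n_{++}$ in $\tilde E$ of positive measure. Fix the corresponding data, and choose $k_1$ so that for $k\ge k_1$ estimate (11) applies to all trajectories from $\mathcal X$, with $Ch_k\le1/2$. Two such trajectories satisfy

$$\|x^K-\tilde x^K\|\ge\|x^{k_1}-\tilde x^{k_1}\|\prod_{k_1\le k<K}(1-Ch_k)=K^{-o(1)}\|x^{k_1}-\tilde x^{k_1}\|.$$

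The left side is $o(K^{-q})$ by (10), so $x^{k_1}=\tilde x^{k_1}$.

The analytic map $x^0\mapsto x^{k_1}$ is thus constant on a set of positive measure, and hence on all of $\mathbf R^n_{++}$. But it is unbounded, because $x^{k_1}\ge M^{-Mk_1}x^0$. This contradiction proves the theorem. ∎

Proposition IV.1 and Theorem IV.5 together establish the table in Section I. Three extensions follow directly.

- Near $x^*$ we have $L(x)-L(x^*)\ge\kappa\|x-x^*\|^2$ for $x\ge0$. So the likelihood gap is not $o(k^{-4})$ in the first case, and not $o(k^{-2})$ in the second.
- By Fubini's theorem, the bounds hold almost surely for random admissible schedules drawn independently of $(b,x^0)$.
- A countable union of null sets is null. So the bounds persist if the data are used to select one of countably many schedules that satisfy the hypotheses.

## V. Examples

We now show that nondegeneracy is generic for positive matrices, and give a criterion for sparse ones. Let $\Gamma$ be the matrix with rows $c^i$, and let $\Gamma_j$ be its columns. It has the same range as $A$, and $g(\nu)=\Gamma^{\top}(\nu\circ r)$.

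**Proposition V.1.** *If $n\ge3$ and $m\ge n+2$, then almost every positive $m\times n$ matrix is nondegenerate, and $\chi=m$. The same then holds for all its submatrices $A_F$ with $|F|\ge3$.*

*Proof.* The row graph is complete, and proportional rows occur only on a null set. The vectors

$$r\circ\Gamma z,\qquad r\in\ker\Gamma^{\top},\quad z\perp\mathbf 1,$$

lie in $\mathbf 1^\perp$. Condition B says that they span a space of dimension $m-1$. The kernel is spanned by the columns of $I-\Gamma(\Gamma^{\top}\Gamma)^{-1}\Gamma^{\top}$. So the condition is the nonvanishing of one of finitely many minors, each rational in $A$. It suffices to find one real matrix of rank $n$, with column sums one, that satisfies it.

Take distinct $t_1,\dots,t_m>0$. Let $\beta_i$ be the derivative at $0$ of the $i$-th Lagrange basis polynomial. It is nonzero, because all roots of that polynomial are positive. Moreover $\sum_i\beta_i\phi(t_i)=\phi'(0)$ whenever $\deg\phi<m$.

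Choose a basis $\phi_1,\dots,\phi_n$ of the polynomials of degree less than $n$ with all $\phi_j'(0)=1$, and put $\Gamma_{ij}=\beta_i\phi_j(t_i)$. This matrix has rank $n$ and column sums one. The vectors $\Gamma z$ with $z\perp\mathbf 1$ include $(\beta_it_i^d)_i$ for $d=0,2,3,\dots,n-1$.

Let $\Omega_i=\prod_{i'\ne i}(t_i-t_{i'})$. Then $\sum_i t_i^d/\Omega_i=0$ for $0\le d\le m-2$. So the vectors $(t_i^d/(\beta_i\Omega_i))_i$ with $0\le d<m-n$ lie in $\ker\Gamma^{\top}$.

Since $n\ge3$ and $m-n\ge2$, the products of these two families include $(t_i^d/\Omega_i)_i$ for every $d=0,\dots,m-2$. These $m-1$ vectors are linearly independent. ∎

**Proposition V.2.** *Condition B holds if every row $l$ has the following properties.*

*(a) For any two distinct pixels of $P_l$, the rows that contain neither of them have rank $n-2$.*

*(b) Any two pixels of $P_l$ are joined by a chain in $P_l$ whose consecutive pixels lie on a common row $i$ with $P_i\not\supseteq P_l$.*

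*(c) If $P_i\supseteq P_l$, then $c^i$ is not constant on $P_l$.*

*Proof.* Suppose that $g(\nu)$ is constant on $P_l$ for each $r\in\ker A^{\top}$. For distinct $j,j'\in P_l$, the vector $\nu\circ(\Gamma_j-\Gamma_{j'})$ then lies in the range of $\Gamma$. It vanishes on the rows that contain neither pixel. By (a),

$$\nu\circ(\Gamma_j-\Gamma_{j'})=\beta_{jj'}\Gamma_j-\beta_{j'j}\Gamma_{j'}$$

for some numbers $\beta_{jj'}$. Add these identities around a triple of pixels. Independence of the columns shows that $\beta_{jj'}=\beta_j$ does not depend on $j'$. Hence, for every row $i$, the number $(\nu_i-\beta_j)c^i_j$ is the same for all $j\in P_l$.

If $P_i\not\supseteq P_l$, this number is zero, so $\beta_j=\nu_i$ on $P_i\cap P_l$. By (b), all $\beta_j$ have a common value $\beta$, and $\nu_i=\beta$ for every such neighbor $i$ of $l$. If $P_i\supseteq P_l$, which includes $i=l$, then (c) gives $\nu_i=\beta$. ∎

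Property (a) says that the rays avoiding two pixels determine the rest of the image. For a sparse example, take $n\ge6$ and one row for each triple of pixels, with generic positive entries on that triple. Conditions A, (b) and (c) are immediate. Property (a) holds because the incidence matrix of all triples on at least four points has full column rank. Here $\chi<m$, since disjoint triples can share a color.

Some hypothesis on $A$ is necessary. For a single pixel we have $\chi=m$. Yet the single string $(1,\dots,m)$ with $\lambda_i=p_1/(1+a^1+\dots+a^i)$, a relaxation in the style of [17], maps $x$ to $(x+\sum_ib_i)/(1+p_1)$. It converges geometrically to $x^*=\sum_ib_i/p_1$.

## VI. Conclusions

For admissible schedules and nondegenerate matrices, the optimal order of SAEM is $k^{-1}$ with one string. It is $k^{-2}$ with any number of strings from two to $\chi-1$, and geometric convergence first becomes possible with $\chi$ strings. The order $k^{-2}$ requires strings that revisit rows, so it is not available to the algorithm as formulated in [1].

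The results are asymptotic, and the constants depend on the problem. They do not address the early iterations at which reconstructions are usually stopped. Fully adaptive schedules, cycles of unbounded length and weights tending to zero are not covered. We have also not checked nondegeneracy for the particular matrices used in the experiments of [1].

## References

[1] E. S. Helou, Y. Censor, T.-B. Chen, I-L. Chern, Á. R. De Pierro, M. Jiang and H. H.-S. Lu, "String-averaging expectation-maximization for maximum likelihood estimation in emission tomography," arXiv:1402.2455, 2014.

[2] Y. Vardi, L. A. Shepp and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, 1985.

[3] J. Browne and A. R. De Pierro, "A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography," *IEEE Trans. Med. Imaging*, vol. 15, 1996.

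[4] E. S. Helou, M. V. W. Zibetti and E. X. Miqueles, "Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction," arXiv:1608.04952.

[5] M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo, "Convergence rate of incremental gradient and incremental Newton methods," arXiv:1510.08562.

[6] S. Rajput, K. Lee and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" *ICLR*, 2022.

[7] J. Cha, J. Lee and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," arXiv:2303.07160.

[8] M. Glasgow, H. Yuan and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741.

[9] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov and E. Moulines, "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389.

[10] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057.

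[11] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, 1968.

[12] C.-W. Shu and S. Osher, "Efficient implementation of essentially non-oscillatory shock-capturing schemes," *J. Comput. Phys.*, vol. 77, 1988.

[13] L. Shaw and P. A. Whalley, "Randomised splitting methods and stochastic gradient descent," arXiv:2504.04274.

[14] T. F. Coleman and J. J. Moré, "Estimation of sparse Jacobian matrices and graph coloring problems," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[15] Q. Sheng, "Solving linear partial differential equations by exponential splitting," *IMA J. Numer. Anal.*, vol. 9, 1989.

[16] Y. Censor and A. J. Zaslavski, "Convergence and perturbation resilience of dynamic string-averaging projection methods," *Comput. Optim. Appl.*, vol. 54, 2013.

[17] E. Tanaka and H. Kudo, "Subset-dependent relaxation in block-iterative algorithms for image reconstruction in emission tomography," *Phys. Med. Biol.*, vol. 48, 2003.
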